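# Tensor Recovery from Multi-Level Quantized Measurements with Error Exponentially Small in the Number of Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard guarantees for recovering a low-rank tensor from quantized entries rely on noise, or on a dither that changes from entry to entry. This paper shows that a few irregularly placed bin boundaries, shared by all entries, can replace both. Consider a bounded, well-conditioned low-rank tensor of side length $n$ whose slices have spread-out values down to a resolution $\eta$. With $W$ random boundaries, $m$ sampled entries and noise level $\sigma\ge0$, the recovery error is at most of order
$$\exp\big(-c\min\{W,m/n\}\big)+\frac{\eta+n/m}{W}+\sqrt{\sigma\Big(\sigma+\frac1W\Big)\frac nm}.$$
Without noise, the error thus falls doubly exponentially in the number of bits until it reaches a floor set by the data size and the resolution. The quantizer is scalar, memoryless and nonadaptive, and the tensor is deterministic. Each term is unavoidable for every quantizer and estimator, up to constant factors and the constant in the exponent. Equally spaced boundaries cannot reduce the worst-case error below the order of their spacing. The estimator tolerates data losses and model error, and it runs in polynomial time once the sample supports a spectral initialization.

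## I. Introduction

Ratings, pixels and sensor readings are usually stored as one of a few levels, with the same quantization rule for every entry. A stored value locates its entry only up to the width of a bin. When the entries form a low-rank tensor, one hopes to do much better by decoding them jointly.

[2] and [3] analyze maximum likelihood recovery of a low-rank matrix from one-bit and multi-level entries. [4] and [5] treat binary tensors. Wang, Wang and Xiong [1] study multi-level measurements of an order-$K$ tensor and obtain an error of order $n^{-(K-1)/2}$. [6] proves that this order is minimax optimal for a fixed noise distribution.

These bounds leave two questions open, and both are visible in [1]. First, their constants diverge as the noise vanishes, and the noiseless problem is regarded as ill-posed [1], [2], [5], [6]. Second, they do not say how much is gained from more levels. The bound in [1] is not even monotone in the number of levels.

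Other works change the measurement device. [7] and [8] use a separate random dither for each measurement. [9] obtains exponential accuracy for sparse vectors from Gaussian measurements with adaptively chosen thresholds. [10] uses a quantizer with memory. [11] keeps the boundaries fixed and studies the completion of the quantized matrix itself.

This paper answers both questions for a fixed scalar quantizer. We determine the minimax error, as a joint function of the number of levels, the sample size and a bound on the noise level, over a deterministic class of low-rank tensors. Before the floor is reached, the optimal noiseless error is $\exp(-\Theta(W))$. Random boundaries attain it, while a uniform quantizer attains only order $1/W$. No distribution is imposed on the factors, so their rows may lie on a curve or in a discrete set.

The method uses the current estimate as a control variate. A random boundary falls between an entry and its estimate with probability proportional to the error, so it gives an unbiased correction. The corrections of different entries are strongly dependent, because they share one boundary. The key observation (Lemma 2) is that their slice averages still have variance proportional to the *square* of the current error. A constant number of new boundaries therefore halves the error.

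Several ingredients are borrowed. Sequential control variates go back to [12]; see also [13]. Differences of quantized values drive the iterations of [14] and [15]. Reconstruction from linear sketches follows [16] and [17].

Section II gives the model, and Section III states the upper and lower bounds. Section IV presents the algorithm, and Section V concludes. The lemmas and proofs are in the Appendix.

### A. Notation and preliminaries

Tensors are real, of order $K\ge2$ and size $n\times\dots\times n$, with $N=n^K$ entries. An index is written $e=(i_1,\dots,i_K)$. Errors are measured in the normalized norm $\|\mathcal X\|=\|\mathcal X\|_F/\sqrt N$.

The matrix $\mathbf X_{(k)}$ is the mode-$k$ matricization, and $\mathbf X_{[k]}=\mathbf X_{(k)}/\sqrt N$. The mode-$k$ product is $\times_k$, and $\|\cdot\|_2$ is the matrix spectral norm. A *slice* is a set of $n^{K-1}$ indices obtained by fixing one coordinate. *Clipping* projects each entry onto $[-1,1]$.

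We write $\operatorname{avg}$ for a uniform average. The letters $c,C,C_0,C_1,\dots$ denote positive constants that depend only on $K$.

## II. Problem formulation

For $\kappa,\rho\ge1$ and $0<\eta\le1$, let $\mathcal S(\kappa,\rho,\eta)$ be the set of tensors $\mathcal X$ with the following properties.

- **(A1)** $\|\mathcal X\|_\infty\le1$.
- **(A2)** Every nonzero singular value of every $\mathbf X_{[k]}$ is at least $1/\kappa$.
- **(A3)** In every slice, any closed interval of length $\eta$ contains at most a fraction $\rho\eta$ of the entries.

Let $\mathcal X^*\in\mathcal S(\kappa,\rho,\eta)$ be the actual tensor, and let $r_k$ be the rank of $\mathbf X^*_{(k)}$. Then $r_k\le\kappa^2$, and $r_k$ is at most the CP rank $r$. We count parameters by
$$d=n\sum_k r_k+\prod_k r_k\le Krn+r^K .$$

Condition (A3) holds in quite different situations:

- Suppose the entries increase by at least $a/n$ per step along each of two modes, as for samples of a smooth function with two positive partial derivatives. Then one can take $\eta=1/n$ and $\rho=1+1/a$.
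- Suppose the entries along each fiber are conditionally independent with bounded densities, given the factors of the other modes. By a Chernoff bound, one can take $\eta=(\log n)/n$ and a constant $\rho$ with high probability.
- Appendix C gives tensors with $\eta$ of order $n^{-(K-1)}$ and constant $\rho$.

The quantizer has known finite boundaries $\omega_1,\dots,\omega_W$, hence $W+1$ levels. As in [4] and [6], the locations $e_1,\dots,e_m$ are sampled with replacement, here uniformly. The measurements are
$$y_j=\#\{l:\ \omega_l<\mathcal X^*_{e_j}+\Delta_{e_j}+\xi_j\}. \tag{1}$$
The $\xi_j$ are i.i.d. with a known distribution function $\Phi$ and $\mathbb E\xi_j^2\le\sigma^2\le1$. The case $\sigma=0$ is allowed. The tensor $\Delta$ is a fixed unknown model error with $\|\mathcal X^*+\Delta\|_\infty\le1$.

Without noise, (1) also covers a fully observed tensor, since the decoder can sample the stored array as often as it wishes. The task is to choose the boundaries without seeing the data, and then to estimate $\mathcal X^*$.

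## III. Tensor recovery from shared bin boundaries

Set
$$A=1+C_0\kappa\sigma,\qquad \Lambda=C_1\rho\kappa^{2K+7},$$
where $C_0$ and then $C_1$ are chosen sufficiently large.

**Theorem 1.** *Draw $\omega_1,\dots,\omega_W$ independently and uniformly from $[-A,A]$. For every $\mathcal X^*\in\mathcal S(\kappa,\rho,\eta)$, the output $\hat{\mathcal X}$ of Algorithm 1 with the least-squares start satisfies*
$$\begin{aligned}\big(\mathbb E\|\hat{\mathcal X}-\mathcal X^*\|^2\big)^{1/2}\le{}& C\exp\Big(-\frac{\min\{W,m/n\}}{\Lambda}\Big)+\frac{\Lambda}{W}\Big(\eta+\frac nm\Big)\\&+C\sqrt{\sigma\Big(\sigma+\frac1W\Big)\frac dm}+C\kappa\|\Delta\| .\end{aligned}\tag{2}$$

The expectation is over the boundaries, the locations and the noise. The next theorem gives the converse.

**Theorem 2.** *Let $\kappa=5K$, and let $\rho$ be a sufficiently large constant depending on $K$. Let $n=2^Kn'$ with $n'\ge2$, and assume $m\ge n$, $W\ge1$, $(n')^{-(K-1)}\le\eta\le1$ and $\Delta=0$.*

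*Take any estimator and any $W$ boundaries, either fixed or drawn independently of the tensor, the locations and the noise. Let $R$ be the supremum of $(\mathbb E\|\hat{\mathcal X}-\mathcal X^*\|^2)^{1/2}$ over all $\mathcal X^*\in\mathcal S(\kappa,\rho,\eta)$ of CP rank at most $K$.*

*(a) If $\sigma=0$, then*
$$R\ge c\Big[15^{-W}+\exp(-Cm/n)+\frac{\eta+n/m}{W}\Big].$$

*(b) If the noise is Gaussian with mean zero and variance $\sigma^2$, then*
$$R\ge c\sqrt{\sigma(\sigma+1/W)\,n/m}.$$

*(c) If $\sigma=0$ and the boundaries lie in $\omega_0+h\mathbb Z$ for a fixed $h\le1/(5K)$, then $R\ge ch$. The offset $\omega_0$ may be random.*

*(d) Let $\sigma=0$. If (A3) is dropped, then $R\ge c/W$. If instead (A2) is dropped and rank $K+1$ is allowed, then $R\ge cW^{-1-K/2}$.*

Thus (2) with $\Delta=0$ is the minimax error over this class and over noise laws with second moment at most $\sigma^2$, up to constant factors and the constant in the exponent. By part (d), exponential accuracy is lost if either (A2) or (A3) is removed.

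**The value of additional bits.** Let $\sigma=0$ and $\Delta=0$, and fix $\kappa$ and $\rho$. Under full observation, the optimal error is
$$\exp(-\Theta(W))+\Theta(\eta/W).$$
With $b$ bits per entry, the first term is $\exp(-\Theta(2^b))$. By part (c), a uniform quantizer has worst-case error of order $2^{-b}$ however large the tensor is.

**Improvement over recovery that relies on noise.** The bounds of [1], [5] and [6] do not need (A2) or (A3), but they diverge as $\sigma\to0$. The bound (2) decreases as $\sigma\to0$.

- At constant $\sigma$ and $m=N$, its noise term has the known order $n^{-(K-1)/2}$.
- At $\sigma=0$, with full observation and $\eta$ of order $n^{-(K-1)}$, the error is $O(n^{-(K-1)})$ once $W$ is a large multiple of $\log n$. This is the square of the rate in [1], and it takes $\log_2\log n+O(1)$ bits per entry.

By part (a), that many bits are needed for any polynomial decay in $n$.

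**Tensors with less spread.** The parameter $\rho$ need not be constant. Suppose every interval of length $\eta$ holds a fraction $O(\eta^\gamma)$ of each slice, where $0\le\gamma<1$. Choosing $\eta$ so that $\rho$ is a small multiple of $W/\log W$ gives the noiseless, fully observed error $O\big((\log W/W)^{1/(1-\gamma)}\big)$. The hypothesis is needed only at that value of $\eta$. Any positive $\gamma$ therefore beats the bin width.

**Reduction to the matrix case.** Both theorems hold for $K=2$. In that case, Theorem 3 below attains (2) in polynomial time whenever $m\ge\Lambda n\log(2n)$.

## IV. Successive correction based on tensor sketches

The algorithm divides the boundaries and the samples into batches. The boundaries are divided in the order in which they were drawn, so the batches are independent. This division occurs only in the decoder, and every sample passes through the same quantizer.

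For each boundary $\omega_l$, the measurement $y_j$ reveals the bit
$$b_j(\omega_l)=\mathbf 1\{\mathcal X^*_{e_j}+\Delta_{e_j}+\xi_j>\omega_l\}.$$
Below, sums over $l$ and $j$ run over the $w$ boundaries and the $s$ samples of the current batch. Put $\beta=1/(C_0\kappa)$.

**Initialization.** From batch $0$, form
$$z_j=\frac{2A}{w}\sum_l b_j(\omega_l)-A .$$
There are two choices of the initial tensor $\mathcal X^0$.

- *Least-squares start.* Consider the tensors with entries in $[-1,1]$ and all mode ranks at most $\kappa^2$. Fix a smallest $\beta$-net of this set whose centers have entries in $[-1,1]$. Minimize $\sum_j(z_j-\mathcal X_{e_j})^2$ over the net.
- *Spectral start.* Form the tensor whose entry at $e$ is $(N/s)\sum_{j:e_j=e}z_j$. Unfold it with $\lfloor K/2\rfloor$ modes as rows, take the best approximation of rank at most $\kappa^K$, fold back and clip.

**Sketch.** Let $\mathbf U_k$ and $\mathbf V_k$ hold the left and right singular vectors of $\mathbf X^0_{[k]}$ whose singular values exceed $1/(2\kappa)$. They stay fixed from now on. Define the linear map
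$$\mathcal L\mathcal D=\Big(\mathbf D_{[1]}\mathbf V_1,\ \dots,\ \mathbf D_{[K]}\mathbf V_K,\ N^{-1/2}\,\mathcal D\times_1\mathbf U_1^T\cdots\times_K\mathbf U_K^T\Big).$$
We write $|\cdot|$ for the Euclidean norm of such a tuple. Define the tuples $\phi_e$ by $\mathcal L\mathcal D=\operatorname{avg}_e\mathcal D_e\phi_e$.

**Reconstruction.** For a tuple $S=(\mathbf S_1,\dots,\mathbf S_K,\mathcal G)$, set
$$\mathbf B_k=\mathbf S_k(\mathbf U_k^T\mathbf S_k)^{-1},\qquad \mathcal R(S)=\operatorname{clip}\big(\sqrt N\,\mathcal G\times_1\mathbf B_1\cdots\times_K\mathbf B_K\big).$$
Set $\mathcal R(S)=0$ if an inverse does not exist.

**Correction.** Given a current estimate $\mathcal X'$ and a new batch, compute
$$\zeta_j=\frac{2A}{w}\sum_l\big[b_j(\omega_l)-1+\Phi(\omega_l-\mathcal X'_{e_j})\big],\qquad \hat S=\mathcal L\mathcal X'+\frac1s\sum_j\zeta_j\phi_{e_j}. \tag{3}$$
The bracket is the observed bit minus its predicted mean.

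> **Algorithm 1: Successive sketch correction**
>
> 1. Set $T=\lfloor\min\{W,m/n\}/\Lambda\rfloor$. If $T=0$, return $0$.
> 2. Set $q_0=1/2$ and $q_t=1/(4T)+2^{t-T}/8$ for $1\le t\le T$. Give batch $t$ its own $\lfloor q_tW\rfloor$ boundaries and $\lfloor q_tm\rfloor$ samples.
> 3. Compute $\mathcal X^0$, $\mathcal L$ and $\mathcal R$ from batch $0$.
> 4. For $t=1,\dots,T$, compute $\hat S_t$ from (3) using $\mathcal X'=\mathcal X^{t-1}$ and batch $t$. Set $\mathcal X^t=\mathcal R(\hat S_t)$.
> 5. Return $\hat{\mathcal X}=\mathcal X^T$.

The shares $q_t$ sum to at most one. Every batch is large enough to contract the error, and the last batches are large enough to reach the optimal floor.

**Theorem 3.** *With the spectral start, Algorithm 1 uses $K+1$ singular value decompositions and polynomially many (in $N,m,W$) arithmetic operations and evaluations of $\Phi$. In the setting of Theorem 1, if $m\ge\Lambda n^{\lceil K/2\rceil}\log(2n)$, it satisfies (2) with $m/n^{\lceil K/2\rceil}$ in place of $m/n$ in the exponential term. The other terms are unchanged.*

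## V. Conclusion and discussion

A multi-level quantizer with irregular boundaries allows accurate low-rank recovery without noise, dither or feedback. For well-conditioned tensors with spread-out slices, the optimal error is exponentially small in the number of levels, down to a floor that is also determined here.

The results have several limits. The guarantee holds for each fixed tensor over the draw of the boundaries, and we do not know whether one set of boundaries works for the whole class at once. The boundaries and the noise law are assumed known. For $K\ge3$ and samples smaller than Theorem 3 requires, the initialization is an exhaustive search. Finally, $\Lambda$ has not been optimized and no experiments are reported, so the gain at small bit depths remains to be measured.

## Appendix

We use two standard concentration inequalities.

- **Hoeffding's inequality in Hilbert space** [18]. The average of $s$ independent centered vectors of norm at most $b$ has norm greater than $t$ with probability at most $2\exp(-st^2/(2b^2))$.
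- **Matrix Bernstein inequality** [19]. Let $\mathbf Y$ be a centered $d_1\times d_2$ random matrix with $\|\mathbf Y\|_2\le b$ and $\|\mathbb E\mathbf Y\mathbf Y^T\|_2,\|\mathbb E\mathbf Y^T\mathbf Y\|_2\le v$. The average of $s$ independent copies has spectral norm greater than $t$ with probability at most $(d_1+d_2)\exp\big(-st^2/(2v+2bt/3)\big)$.

### A. Supporting lemmas for Theorems 1 and 3

Lemma 1 shows that the sketch is controlled by slice averages and determines the tensor stably.

**Lemma 1.** *Suppose $\|\mathcal X^0\|_\infty\le1$ and $\|\mathcal X^0-\mathcal X^*\|\le1/(4\kappa)$. For every tensor $\mathcal D$,*
$$|\mathcal L\mathcal D|^2\le(K+1)\|\mathcal D\|^2,\qquad |\mathcal L\mathcal D|^2\le C\kappa^{2K}\operatorname{avg}_{\Sigma}\big(\operatorname{avg}_{e\in\Sigma}|\mathcal D_e|\big)^2, \tag{4}$$
*where $\Sigma$ runs over the slices. Also*
$$\max_e|\phi_e|^2\le C\kappa^{2K}n,\qquad \operatorname{avg}_e|\phi_e|^2=d. \tag{5}$$
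*For a tuple $S$, let $\delta=|S-\mathcal L\mathcal X^*|$. Then $\|\mathcal R(S)-\mathcal X^*\|\le C\delta$ if $\delta\le1/(4\kappa)$, and $\|\mathcal R(S)-\mathcal X^*\|\le C\kappa\delta$ always.*

*Proof.* By Weyl's inequality, $\mathbf U_k$ and $\mathbf V_k$ have exactly $r_k$ columns. If $\boldsymbol\Gamma_k$ holds the retained singular values, then
$$\mathbf U_k=\mathbf X^0_{[k]}\mathbf V_k\boldsymbol\Gamma_k^{-1},\qquad \mathbf V_k=(\mathbf X^0_{[k]})^T\mathbf U_k\boldsymbol\Gamma_k^{-1},\qquad \|\boldsymbol\Gamma_k^{-1}\|_2\le2\kappa. \tag{6}$$
Since $\|\mathcal X^0\|_\infty\le1$, the rows of $\mathbf U_k$ have norm at most $2\kappa n^{-1/2}$. The rows of $\mathbf V_k$ have norm at most $2\kappa n^{-(K-1)/2}$.

The first inequality in (4) follows from orthonormality. For the second, the row of $\mathbf D_{[k]}\mathbf V_k$ belonging to a slice $\Sigma$ has norm at most $2\kappa n^{-1/2}\operatorname{avg}_{e\in\Sigma}|\mathcal D_e|$. The last component of $\mathcal L\mathcal D$ has norm at most $(2\kappa)^K\operatorname{avg}_e|\mathcal D_e|$. Summing squares and applying Jensen's inequality proves (4).

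Let $u_k(e)$ and $v_k(e)$ be the rows of $\mathbf U_k$ and $\mathbf V_k$ selected by $e$. Then
$$|\phi_e|^2=N\Big(\sum_k|v_k(e)|^2+\prod_k|u_k(e)|^2\Big),$$
which gives (5).

For the reconstruction, write $\mathcal L\mathcal X^*=(\mathbf S_1^*,\dots,\mathbf S_K^*,\mathcal G^*)$. Fix $k$ and omit it from the subscripts. Let $\mathbf U^*\boldsymbol\Gamma^*\mathbf V^{*T}$ be the compact singular value decomposition of $\mathbf X^*_{[k]}$. By (6),
$$\|(\mathbf I-\mathbf U^*\mathbf U^{*T})\mathbf U\|_2\le2\kappa\|\mathcal X^0-\mathcal X^*\|\le\tfrac12,$$
and likewise for $\mathbf V$. Hence the singular values of $\mathbf U^T\mathbf U^*$ and $\mathbf V^{*T}\mathbf V$ are at least $\sqrt3/2$, and those of $\mathbf U^T\mathbf S^*$ are at least $3/(4\kappa)$.

Put
$$\mathbf B^*=\mathbf S^*(\mathbf U^T\mathbf S^*)^{-1}=\mathbf U^*(\mathbf U^T\mathbf U^*)^{-1}.$$
Then $\|\mathbf B^*\|_2\le2$, and $\mathbf B^*\mathbf U^T$ is the identity on the range of $\mathbf U^*$. Therefore $\mathcal X^*=\sqrt N\,\mathcal G^*\times_1\mathbf B_1^*\cdots\times_K\mathbf B_K^*$.

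Suppose $\delta\le1/(4\kappa)$. Then $\|(\mathbf U^T\mathbf S)^{-1}\|_2\le2\kappa$, and direct multiplication gives
$$\begin{aligned}\mathbf B-\mathbf B^*&=(\mathbf I-\mathbf B^*\mathbf U^T)(\mathbf S-\mathbf S^*)(\mathbf U^T\mathbf S)^{-1}\\&=(\mathbf I-\mathbf B\mathbf U^T)(\mathbf S-\mathbf S^*)(\mathbf U^T\mathbf S^*)^{-1}.\end{aligned}$$
The first identity gives $\|\mathbf B\|_2\le4$.

The matrix $\mathbf G^*_{(k)}$ equals $\mathbf U^T\mathbf X^*_{[k]}$ times a matrix with orthonormal columns. Moreover,
$$(\mathbf U^T\mathbf S^*)^{-1}\mathbf U^T\mathbf X^*_{[k]}=(\mathbf V^{*T}\mathbf V)^{-1}\mathbf V^{*T}$$
has spectral norm at most $2$. The second identity therefore gives $\|(\mathbf B-\mathbf B^*)\mathbf G^*_{(k)}\|_F\le10\delta$.

Replace the core and then the $K$ factors one at a time. The resulting error is at most $(4^K+10K4^{K-1})\delta$, and clipping cannot increase it. If $\delta>1/(4\kappa)$, the error is at most $2\le8\kappa\delta$. ∎

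Lemma 2 is the source of the exponential rate. A single interval of length $h$ has squared $L^2$ norm $h$, but an average of such intervals over a slice has squared norm of order $h^2+\eta h$.

**Lemma 2.** *Let $\Sigma$ be a slice. For $e\in\Sigma$, let $I_e\subset[\mathcal X^*_e-h_e,\mathcal X^*_e+h_e]$ be an interval of length at most $h_e$. Then*
$$\int_{\mathbb R}\big(\operatorname{avg}_{e\in\Sigma}\mathbf 1_{I_e}(\omega)\big)^2d\omega\le2\rho\operatorname{avg}_{e\in\Sigma}\big(4h_e^2+\eta h_e\big).$$

*Proof.* The integral is the average length of $I_e\cap I_f$ over ordered pairs $e,f\in\Sigma$. At the cost of a factor $2$, keep only the pairs with $h_f\le h_e$. The intersection has length at most $h_e$, and it is empty unless $|\mathcal X_f^*-\mathcal X_e^*|\le2h_e$.

An interval of length $4h_e$ is covered by at most $4h_e/\eta+1$ intervals of length $\eta$. By (A3), the fraction of such $f$ is at most $\rho(4h_e+\eta)$. ∎

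Lemma 3 analyzes one correction.

**Lemma 3.** *Fix $\mathcal X^0$ as in Lemma 1 and $\mathcal X'$ with $\|\mathcal X'\|_\infty\le1$. Put $\varepsilon=\|\mathcal X'-\mathcal X^*\|+\|\Delta\|$. For an independent batch, the estimate (3) satisfies*
$$\begin{aligned}\mathbb E|\hat S-\mathcal L\mathcal X^*|^2\le C\Big[&\|\Delta\|^2+\beta^4\varepsilon^2+\frac{A\rho\kappa^{2K}}{w}(\varepsilon^2+\eta\varepsilon)\\&+\frac{\kappa^{2K}n}{s}\Big(\varepsilon^2+\frac{A\varepsilon}{w}\Big)+\frac ds\,\sigma\Big(\sigma+\frac Aw\Big)\Big],\end{aligned}\tag{7}$$
*where $C$ does not depend on $C_0$. If $\|\Delta\|\le\beta$, then also*
$$\mathbb P\Big(|\hat S-\mathcal L\mathcal X^*|>\frac1{4\kappa}\Big)\le2\exp\Big(-\frac{cw}{A^2\kappa^2}\Big)+2\exp\Big(-\frac{cs}{A^2\kappa^{2K+2}n}\Big). \tag{8}$$

*Proof.* Let $\mathcal E=\mathcal X^*+\Delta-\mathcal X'$. Let $I_e$ be the interval between $\mathcal X'_e$ and $\mathcal X^*_e+\Delta_e$, closed on the left and open on the right. Define
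$$\mathcal D^0_e(\omega)=\operatorname{sign}(\mathcal E_e)\mathbf 1_{I_e}(\omega),\qquad \mathcal D(\omega)=\mathbb E_\xi\,\mathcal D^0(\omega-\xi).$$
Given the boundaries and $e_j=e$, the bracket in (3) has mean $\mathcal D_e(\omega_l)$. Thus
$$\bar S:=\mathbb E[\hat S\mid\text{boundaries}]=\mathcal L\mathcal X'+\frac{2A}{w}\sum_l\mathcal L\mathcal D(\omega_l).$$
We bound the bias and the two fluctuations $\bar S-\mathbb E\hat S$ and $\hat S-\bar S$.

*Bias.* If $|\xi|\le A-1$, then $I_e+\xi\subset[-A,A]$. The opposite event has probability at most $\beta^2$ by Markov's inequality, and probability zero when $\sigma=0$. So $\int_{-A}^A\mathcal D_e(\omega)d\omega$ differs from $\mathcal E_e$ by at most $\beta^2|\mathcal E_e|$. By (4),
$$|\mathbb E\hat S-\mathcal L\mathcal X^*|\le\sqrt{K+1}\,\big(\|\Delta\|+\beta^2\|\mathcal E\|\big),\qquad \|\mathcal E\|\le\min\{\varepsilon,2\}. \tag{9}$$

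*Boundaries.* Independence, Jensen's inequality and translation invariance give
$$\mathbb E|\bar S-\mathbb E\hat S|^2\le\frac{2A}{w}\int_{\mathbb R}|\mathcal L\mathcal D(\omega)|^2d\omega\le\frac{2A}{w}\int_{\mathbb R}|\mathcal L\mathcal D^0(\omega)|^2d\omega .$$
Apply the second inequality of (4), and then Lemma 2 with $h_e=|\mathcal X'_e-\mathcal X^*_e|+|\Delta_e|$. Since $\operatorname{avg}_eh_e^2\le\varepsilon^2$, this gives the third term of (7).

*Samples.* Fix $e_j=e$ and $\xi_j$, and write $F(\omega)$ for the bracket in (3). Then $|F|\le1$. With an independent copy $\xi'$ of the noise,
$$\int_{\mathbb R}|F|\le\mathbb E_{\xi'}|\mathcal E_e+\xi_j-\xi'|\le H:=|\mathcal E_e|+|\xi_j|+\sigma .$$
Averaging over the boundaries gives a second moment of at most $H^2+2AH/w$ for $\zeta_j$. Averaging also over $\xi_j$ gives
$$\mathbb E[\zeta_j^2\mid e_j=e]\le3\mathcal E_e^2+6\sigma^2+\frac{2A}{w}\big(|\mathcal E_e|+2\sigma\big).$$
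The samples are independent given the boundaries, so
$$\mathbb E|\hat S-\bar S|^2\le\frac1s\operatorname{avg}_e|\phi_e|^2\,\mathbb E[\zeta_j^2\mid e_j=e].$$
Use the maximum in (5) for the terms containing $\mathcal E_e$, and the average in (5) for the others. This proves (7).

For (8), the bias in (9) is at most $1/(12\kappa)$ when $C_0$ is large. The first fluctuation is an average of $w$ independent centered vectors of norm at most $CA$. Given the boundaries, the second is an average of $s$ such vectors of norm at most $CA\kappa^K\sqrt n$. Apply Hoeffding's inequality to each with $t=1/(12\kappa)$. ∎

Lemma 4 supplies the initial tensor.

**Lemma 4.** *Assume $\|\Delta\|\le\beta$ and $T\ge1$. The least-squares start satisfies $\|\mathcal X^0-\mathcal X^*\|\le1/(4\kappa)$ except with probability $C\exp(-2\min\{W,m/n\}/\Lambda)$. Under the sample condition of Theorem 3, the spectral start satisfies the same statement with $m/n^{\lceil K/2\rceil}$ in place of $m/n$.*

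*Proof.* Let $\mathcal M_e=\mathbb E[z_j\mid\text{boundaries},\,e_j=e]$. Its expectation is the mean of $\mathcal X^*_e+\Delta_e+\xi$ truncated to $[-A,A]$.

We may assume that $\mathbb E\xi=0$ by subtracting the known mean $\mathbb E\xi$ from each $z_j$ before either start is computed. This shift is part of the initialization when the noise is not centered, and it leaves $|z_j|\le2A$. In either case, $\mathbb E\mathcal M_e$ differs from $\mathcal X^*_e+\Delta_e$ by at most
$$\mathbb E\big[|\xi|\,;\,|\xi|>A-1\big]\le\beta .$$

The tensor $\mathcal M$ is an average of $w$ independent tensors with entries bounded by $2A$. Since $A\le C\kappa$, Hoeffding's inequality gives
$$\|\mathcal M-\mathcal X^*\|\le3\beta$$
except with probability $2\exp(-cW/\kappa^4)$. Fix boundaries for which this holds.

*Least squares.* Write a tensor of mode ranks at most $\kappa^2$ as a core times $K$ matrices with orthonormal columns. Cover the core in Frobenius norm and the matrices in spectral norm, and clip the resulting centers. The volume bound shows that the net has logarithmic size at most
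$$(Kn\kappa^2+\kappa^{2K})\log(C/\beta)\le C\kappa^{2K+1}n .$$
For a center $\mathcal X$, the variables $\mathcal X_{e_j}^2-2z_j\mathcal X_{e_j}$ are bounded by $5A$ and have mean $\|\mathcal X-\mathcal M\|^2-\|\mathcal M\|^2$. Since $m\ge\Lambda n$, Hoeffding's inequality and a union bound show that all their averages are within $\beta^2$ of their means, except with probability $2\exp(-cm/\kappa^6)$.

On this event $\|\mathcal X^0-\mathcal M\|^2\le(4\beta)^2+2\beta^2$, so $\|\mathcal X^0-\mathcal X^*\|\le8\beta$.

*Spectral start.* Let $\mathbf Z$, $\mathbf M$ and $\mathbf X$ be the balanced unfoldings of the empirical tensor, $\mathcal M$ and $\mathcal X^*$, each divided by $\sqrt N$. Put $D=n^{\lceil K/2\rceil}$.

The matrix Bernstein inequality applies with $b=4A\sqrt N$ and $v=4A^2D$. It gives
$$\|\mathbf Z-\mathbf M\|_2\le\beta/\sqrt{2\kappa^K}$$
except with probability $2D\exp(-cm/(\kappa^{K+4}D))$.

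Both $\mathbf X$ and the truncation $\mathbf Z'$ of $\mathbf Z$ have rank at most $\kappa^K$. Optimality of $\mathbf Z'$ gives
$$\|\mathbf Z'-\mathbf X\|_F^2\le2\langle\mathbf Z-\mathbf X,\mathbf Z'-\mathbf X\rangle\le2(\beta+3\beta)\|\mathbf Z'-\mathbf X\|_F .$$
So the error is again at most $8\beta$.

Taking $C_0\ge32$ and then $C_1$ large proves both claims. ∎

### B. Proof of Theorems 1 and 3

The error never exceeds $2$, so the bounds are immediate if $T=0$ or $\|\Delta\|>\beta$. Otherwise, condition on a batch $0$ for which the conclusion of Lemma 4 holds. The complementary event contributes only to the exponential term.

Let $V_t=\mathbb E|\hat S_t-\mathcal L\mathcal X^*|^2$. By Lemma 1, there is a constant $C_2\ge1$ such that
$$\mathbb E\|\mathcal X^t-\mathcal X^*\|^2\le C_2\kappa^2V_t .$$
Put $\theta=1/(32C_2\kappa^2)$.

Every batch has $w_t\ge\Lambda/8$ boundaries and $s_t\ge\Lambda n/8$ samples. Choose $C_0$ and then $C_1$ so large that the total coefficient of $\varepsilon^2$ in (7) is at most $\theta/4$, and $A/w_t\le1/w_t+\sigma$. By the arithmetic-geometric mean inequality, the terms of (7) that are linear in $\varepsilon$ sum to at most
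$$\frac\theta4\varepsilon^2+C\kappa^{4K+4}\,\frac{(\rho\eta+n/s_t)^2}{w_t^2}.$$

Batch $t$ is independent of $\mathcal X^{t-1}$. Since $\varepsilon^2\le2\|\mathcal X^{t-1}-\mathcal X^*\|^2+2\|\Delta\|^2$, Lemma 3 gives
$$V_t\le\theta\,\mathbb E\|\mathcal X^{t-1}-\mathcal X^*\|^2+C\,G(w_t,s_t)^2,$$
where
$$G(w,s)=\|\Delta\|+\kappa^{2K+2}\,\frac{\rho\eta+n/s}{w}+\sqrt{\sigma\Big(\sigma+\frac1w\Big)\frac ds}.$$

The allocation ensures $w_t\ge2^{t-T}W/16$ and $s_t\ge2^{t-T}m/16$. Hence $G(w_t,s_t)\le C4^{T-t}G(W,m)$. We obtain $V_1\le4\theta+C16^{T-1}G(W,m)^2$ and, for $t\ge2$,
$$V_t\le\frac{V_{t-1}}{32}+C\,16^{T-t}G(W,m)^2 .$$
Summing the geometric series gives
$$V_T\le C\,32^{-T}+C\,G(W,m)^2 .$$

For the last reconstruction, use the local bound of Lemma 1:
$$\mathbb E\|\mathcal X^T-\mathcal X^*\|^2\le CV_T+4\,\mathbb P\Big(|\hat S_T-\mathcal L\mathcal X^*|>\frac1{4\kappa}\Big).$$
The last batch holds a constant share of the data. By (8), the probability is at most $C\exp(-2\min\{W,m/n\}/\Lambda)$, and the same bound holds for $32^{-T}$. Taking square roots proves the error bounds in both theorems.

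The spectral start needs one singular value decomposition, and the sketch needs $K$. Each of the $T\le W$ corrections consists of the sums in (3), $K$ matrix inversions and mode products. This proves the operation count. ∎

### C. Proof of Theorem 2

**A family of tensors.** Write each coordinate as $i_l=(j_l,\varsigma_l)$, with $j_l\in\{1,\dots,n'\}$ and $\varsigma_l\in\{\pm1\}^K$. For functions $a_1,\dots,a_K$ with values in $[1,5]$, define
$$\mathcal X_e=\frac1{5K}\sum_{k=1}^K\epsilon_k(e)\,a_k(j_k),\qquad \epsilon_k(e)=\prod_{l=1}^K\varsigma_{l,k}. \tag{10}$$
This tensor satisfies (A1). Each summand has rank one, and in every mode the factors of different summands are orthogonal. The nonzero singular values of $\mathbf X_{[k]}$ are therefore the normalized norms of the summands. So (A2) holds with $\kappa=5K$.

Condition (A3) holds with a constant $\rho$ if the following property does:

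$(*)$ For every $k$, every choice of signs and every interval of length $\ell$, the fraction of tuples $(j_l)_{l\ne k}$ with $\sum_{l\ne k}\pm a_l(j_l)$ in the interval is at most $C(\ell+\eta)$.

We use three constructions with this property. Below, $\{x\}$ is the fractional part of $x$.

*Base functions.* Let $M=\lceil\eta^{-1/(K-1)}\rceil\le n'$. Choose a prime $P$ between $K(2M)^{K-1}$ and twice that number, so that $P\le C/\eta$.

There are fewer than $P$ nonzero vectors $z\in\mathbb Z^K$ with $\max_k|z_k|<M$ and at least one zero coordinate. A uniformly random $g\in\mathbb Z_P^K$ is orthogonal modulo $P$ to each of them with probability $1/P$. Fix a $g$ orthogonal to none, and set
$$p_k(j)=2+\big\{g_k\,(j\bmod M)/P\big\}.$$
For fixed signs and $K-1$ modes, distinct tuples of residues give distinct sums in $P^{-1}\mathbb Z$. Each residue has frequency at most $2/M$. The fraction in $(*)$ is thus at most $(P\ell+1)(2/M)^{K-1}\le C(\ell+\eta)$.

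*Squeezing.* For real $q\ge1$, put
$$\psi_q(x)=\frac1q\Big(\lfloor qx\rfloor+\frac{\{qx\}}{10K}\Big).$$
The functions $\psi_q(p_k)$ take values in $[1,3]$. After multiplication by $q$, any signed sum of at most $K$ of them lies within $1/10$ of an integer.

Suppose such a sum is confined to an interval of length $\ell$. If $\ell\le1/(2q)$, that integer is determined, and the corresponding sum of the $p_k$ is confined to an interval of length $10K\ell$. If $\ell>1/(2q)$, it is confined to an interval of length $\ell+2K/q\le(1+4K)\ell$. Hence $(*)$ holds uniformly in $q$.

*Shifting.* Adding a constant to $a_1$ preserves $(*)$. Adding $\delta\tau(j)$ with $\tau(j)\in\{0,1\}$ at most doubles its constant.

Write $\omega'_l=5K\omega_l$ for the rescaled boundaries. We repeatedly use the following fact. If two tensors at distance $t$ have identical quantized entries with probability $p$, their average squared risk is at least $pt^2/4$.

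**The term $15^{-W}$.** By Dirichlet's simultaneous approximation theorem, for any boundaries there is an integer $1\le q\le6^W$ such that every $q\omega'_l$ is within $1/6$ of an integer. Some fixed $q$ therefore has this property with probability at least $6^{-W}$.

Take $a_k=\psi_q(p_k)$, and add $u\in[0.4/q,0.5/q]$ to $a_1$. Every number $5Kq\mathcal X_e$ stays at distance at least $0.3$ from the integers. No entry crosses a boundary as $u$ varies. The two extreme tensors are at distance $0.1/(5Kq)$, so $R^2\ge c\,6^{-3W}$. Since $6^{3/2}<15$, this gives the first term of (a).

**The term $\eta/W$.** Take $a_k=p_k$. Add either $u$ or $u+\delta$ to $a_1$, where $u$ is uniform on $[0,1]$. An entry can cross a boundary only if some $\pm\omega'_l$ lies in $P^{-1}\mathbb Z+[u,u+\delta]$. This has probability at most $2WP\delta$. Taking $\delta=1/(4WP)$ gives $R\ge c\eta/W$.

**The sampling terms.** Take $a_k=p_k$, and add $u+\delta\tau(j)$ to $a_1(j)$. Here $0<\delta\le1$, $u$ is uniform on $[0,1]$, and $\tau$ is uniform on $\{0,1\}^{n'}$. Reveal $u$ to the estimator.

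Flipping $\tau(j)$ changes the entries with $j_1=j$ by $\pm\delta/(5K)$. These entries form a fraction $1/n'$ of the tensor. Assouad's lemma [20] gives
$$R^2\ge c\,\delta^2\operatorname{avg}_j\mathbb E\,(1-\mathrm{TV}_j), \tag{11}$$
where $\mathrm{TV}_j$ is the total variation distance between the two laws of the data, given $u$, the boundaries and the other bits of $\tau$.

None of the changed entries is sampled with probability $(1-1/n')^m\ge4^{-m/n'}$. With $\delta=1$, this gives $R\ge c\exp(-Cm/n)$.

Without noise, each changed entry crosses a boundary with probability at most $W\delta$ over $u$. So $\mathbb E\,\mathrm{TV}_j\le mW\delta/n'$. Taking $\delta=n'/(2Wm)$ gives $R\ge cn/(Wm)$, which completes (a).

**Part (b).** Let $J(x)$ be the Fisher information about $x$ in the quantized value $y$ of $x+\sigma Z$, where $Z$ is standard normal. Then
$$J(x)=\sigma^{-2}\,\mathbb E\big[(\mathbb E[Z\mid y])^2\big]\le\sigma^{-2}.$$
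Suppose the nearest boundary is at distance $t\sigma$ from $x$, with $t\ge1$. The bins not containing $x$ contribute at most $\mathbb E[Z^2;|Z|\ge t]$ to $\sigma^2J(x)$. The bin containing $x$ contributes at most $(\mathbb E[|Z|;|Z|\ge t])^2/\mathbb P(|Z|<1)$.

Thus $J(x)\le C\sigma^{-2}\exp(-t^2/4)$, and $\int J\le CW/\sigma$. The average of $J$ over any interval of length $1/(5K)$ is consequently at most
$$C\min\{\sigma^{-2},W/\sigma\}\le\frac{C}{\sigma(\sigma+1/W)} .$$

The squared Hellinger distance between the output laws at $x$ and $x+t$ is at most $(t/4)\int_x^{x+t}J$. Squared Hellinger distance is subadditive over independent samples and bounds $\mathrm{TV}^2$. Averaging over $u$ gives
$$\mathbb E\,\mathrm{TV}_j^2\le\frac{Cm\delta^2}{n\,\sigma(\sigma+1/W)} .$$
Take $\delta=c\sqrt{\sigma(\sigma+1/W)n/m}$ in (11). This proves (b).

**Part (c).** Let $q=1/(5Kh)\ge1$, so that all $q\omega'_l$ are congruent modulo one. Take $a_k=\psi_q(p_k)$. Add $u$ or $u+0.1/q$ to $a_1$, with $u$ uniform on $[0,1/q]$.

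For each sign of $\epsilon_1$, a crossing requires $qu$ to lie in a fixed arc of length $0.3$ modulo one. The two tensors therefore have the same quantized entries with probability at least $0.4$. Their distance is $0.1h$, which proves (c).

**Part (d).** Condition (A3) is vacuous when $\eta=1$, so the first claim follows from (a).

For the second claim, take $a_k=p_k$ and add a uniform $u\in[0,1]$ to $a_1$. Let $h=1/(2(K+1)W)$. In each mode, some interval of length $h$ contains $p_k(j)$ for at least a fraction $h/2$ of the indices $j$. These indices, with all signs positive, form a box of density at least $(2^{-K-1}h)^K$.

Add $h/(5K)$ to the entries in this box. This raises the rank by at most one, preserves (A1), and at most doubles the constant in (A3). Before and after the change, the rescaled entries in the box lie in one interval of length $(K+1)h$, translated by $u$. This interval misses all boundaries with probability at least $1/2$. The two tensors are at distance at least $ch^{1+K/2}$, which proves (d). ∎
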